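\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,bm}
\usepackage[top=25mm,bottom=35mm,left=20mm,right=20mm]{geometry}
\usepackage{amsthm}
\theoremstyle{definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ot}{\widetilde{\mathcal{O}}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\round}{round}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dist}{dist}

\title{Computing the action of the logarithm of a positive definite matrix\\
from products with low-precision vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be symmetric with spectrum in $[1,\kappa]$, let $\bm b$ be a unit vector, and let
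$\epsilon$ be smaller than a fixed negative power of $\kappa$.
Polynomial methods compute $\log(A)\bm b$ to accuracy $\epsilon$ with
$\Oh(\sqrt\kappa\log(1/\epsilon))$ matrix--vector products, and they normally keep a number of
bits proportional to $\log(1/\epsilon)$ in each vector entry.
We show that these two costs need not be multiplied.
If the products are formed exactly, the same order of products suffices with integer vectors whose
word lengths add up to
$\Oh(\sqrt\kappa\log(1/\epsilon)+\log\kappa\log^2(1/\epsilon))$.
This total is optimal in the worst case over all dimensions, even for randomized algorithms.
For a general continuous function, the optimal total is given by Hankel singular values, up to a
term nearly linear in the polynomial degree.
For sparse matrices and vectors with short entries, a second algorithm obtains the same saving,
up to logarithmic factors and a precomputation, in the number of all bit operations.
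\end{abstract}

\section{Introduction}
Let $A\in\mathbb R^{n\times n}$ be symmetric with eigenvalues in $[1,\kappa]$, where $\kappa\ge2$
is known. Every positive definite matrix can be scaled to this form.
The principal logarithm of $A$ satisfies \cite[Thm.~11.1]{higham}
\begin{equation}\label{eq:int}
  \log(A)=(A-I)\int_0^1[t(A-I)+I]^{-1}\dd t .
\end{equation}
Our task is to approximate $\log(A)\bm b$ within $\epsilon$ for a unit vector $\bm b$.
It arises, for example, in the estimation of log-determinants \cite{han}; see \cite{survey} for a
survey.

Tatsuoka, Sogabe, Miyatake and Zhang \cite{tatsuoka} treat ill-conditioned matrices by changing the
variable in \eqref{eq:int} and applying the trapezoidal rule. Their algorithms are refined in
\cite{okayama}, and conformal maps are used for the same purpose in \cite{hht}.
For sparse $A$, the cost in \cite{tatsuoka} is essentially the number of abscissas times the cost
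of one linear solve, and the performance for large sparse matrices is left for further study.
The Chebyshev and Lanczos recurrences avoid this product: about
$\frac12\sqrt\kappa\log(1/\epsilon)$ multiplications by $A$ serve all abscissas at once.

The product returns when the precision is counted.
For one linear system, iterative refinement produces digits at a cost proportional to their number,
working with short vectors \cite{highammary}.
For matrix functions, the finite precision analysis of the Lanczos method uses at least a multiple
of $\log(1/\epsilon)$ bits in each step \cite{mms}.
Inexact Krylov methods relax the accuracy in inverse proportion to the current error
\cite{simoncini,eshof,guettel}, which saves a constant factor when the convergence is geometric.
Applying refinement to each abscissa separately does not help, because the number of abscissas that
give a condition number comparable to $\kappa$ is proportional to $\log(1/\epsilon)$.
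In each case, the word lengths of the vectors multiplied by $A$ add up to a multiple of
$\sqrt\kappa\log^2(1/\epsilon)$. We know of no smaller bound in the literature.

This paper determines the total word length that is really needed. The results are as follows.
\begin{itemize}
\item Suppose that products of $A$ with integer vectors are formed exactly.
Fix $\eta\in(0,1]$ and put $\ell=\log(1/\epsilon)+3\log(14\kappa/\eta)$.
Then $\lceil(\frac12+\eta)\sqrt\kappa\,\ell\rceil$ products suffice, with a mean word length of
$\Oh(\log(2/\eta)+\ell\log\kappa/\sqrt\kappa)$ bits (Theorem~\ref{thm:upper}).
In particular, the mean word length is \emph{bounded independently of $\epsilon$, $\kappa$ and $n$}
as long as $\ell\le\sqrt\kappa/\log\kappa$.
\item If $\epsilon\le\kappa^{-C_0}$ for an absolute constant $C_0$, the least total word length that
works in all dimensions is of the exact order
\[
  \sqrt\kappa\log(1/\epsilon)+\log\kappa\,\log^2(1/\epsilon),
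\]
even if randomization is allowed (Theorem~\ref{thm:log}).
The first term is the number of conjugate gradient steps for one system. The second is the number
of abscissas in \cite{hht} times the number of digits.
Theorem~\ref{thm:general} gives two-sided bounds for every continuous function.
\item If $A$ has $\nu$ nonzero entries, and the entries of $A$ and $\bm b$ have $\tau$ fractional
bits, then accuracy $2^{-d}$ is reached in $\Ot(\nu d(\tau\sqrt\kappa+d)+d^2\sqrt\kappa)$ bit
operations, with all work counted (Theorem~\ref{thm:bit}).
The usual Chebyshev recurrence costs $\Ot(\nu d(\tau+d)\sqrt\kappa)$.
For $\tau=\Ot(1)$ and $\nu\ge d$, the gain is a factor $\min\{d,\sqrt\kappa\}$ up to logarithms.
\end{itemize}

The algorithms also start from a change of variable $t=\psi(z)$ in \eqref{eq:int}, but they expand
the integrand in powers of $z$. The rounding errors $\bm e_k$ of the coefficients then affect the
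result only through the values of $\sum_k\bm e_kz^k$ on a real segment. These values can be made
tiny although no single $\bm e_k$ is small.
This is the principle of noise shaping in sigma--delta modulation \cite{daubechies,gunturk}, with
$\sqrt\kappa$ in the role of the oversampling ratio.
Our rounding rule is Babai's nearest plane method \cite{babai}; the same rule is used to quantize
neural networks \cite{chee}.
Error compensation is known to preserve the rates of gradient methods under quantization
\cite{lin}, which concerns a single minimization problem.
Lower bounds on the \emph{number} of products for $f(A)\bm b$ are proved in \cite{dem}, and we use
them for the first term above.

Section 2 analyzes the rounding errors and gives the first algorithm.
Section 3 proves the lower bounds, Section 4 counts bit operations, and Section 5 concludes.

\textbf{Notation:}
$\|\cdot\|$ is the 2-norm, $\|\cdot\|_F$ is the Frobenius norm, and
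$\sigma_1\ge\sigma_2\ge\cdots$ are singular values.
We write $\log_2^+x=\max\{0,\log_2x\}$, and $\round$ rounds each entry to a nearest integer.
The Chebyshev polynomials of the second kind are defined by
$\sum_kU_k(x)z^k=(1-2xz+z^2)^{-1}$; they satisfy $|U_k|\le k+1$ on $[-1,1]$.
Sequences vanish at negative indices, and $\bm v(z)=\sum_k\bm v_kz^k$.
The constants in $\Oh$ and $\Theta$ are absolute unless stated otherwise, and $\Ot$ hides a power of
$\log(n\kappa d\tau)$.

\section{Algorithms for the computation of $\log(A)\bm b$ based on short integer vectors}
We first fix the measure of cost.
An integer $q$ is written as a sign bit followed by the Elias $\delta$ code of $1+|q|$
\cite{elias}. This code is prefix-free, and its length is at most $\Lambda(\log_2(1+|q|))$, where
\[
  \Lambda(a):=a+2\log_2(1+a)+2 .
\]
The \emph{word length} of $\bm q\in\mathbb Z^n$ is the mean code length of its entries.
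An algorithm knows $\bm b$, $\kappa$ and $\epsilon$. It chooses integer vectors $\bm q$ adaptively
and receives the exact products $A\bm q$.
Its \emph{total word length} is the sum of the word lengths of these vectors.
In Sections 2 and 3, all other operations are exact and free of charge.

Subsection 2.1 describes the rounding rule, Subsection 2.2 selects the change of variable, and
Subsection 2.3 combines them.

\subsection{Estimation of the error from rounding}
Let $Q=(Q_{ij})_{0\le i,j<N}$ be a symmetric matrix with $Q\succeq I$.
Factorize $Q=G^\top G$, where $G=(g_{ij})$ is lower triangular with positive diagonal.
Suppose that a recurrence produces a vector $\bm s_k\in\mathbb R^n$ from the data of the steps
before $k$. We replace $\bm s_k$ by a multiple $\bm v_k$ of an integer vector:
\begin{equation}\label{eq:round}
  \bm q_k=\round\Bigl(\sqrt n\Bigl[g_{kk}\bm s_k-\sum_{j<k}g_{kj}\bm e_j\Bigr]\Bigr),\qquad
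  \bm v_k=\frac{\bm q_k}{\sqrt n\,g_{kk}},\qquad
  \bm e_k=\bm v_k-\bm s_k .
\end{equation}
The next lemma shows that this rule controls the errors in the norm defined by $Q$, at a price that
depends on $Q$ only through its determinant.

\begin{lem}\label{lem:round}
Apply \eqref{eq:round} for $0\le k<N$. Then
\begin{equation}\label{eq:Qbound}
  \sum_{i,j}Q_{ij}\bm e_i^\top\bm e_j\le N/4 .
\end{equation}
If $\sum_{k<N}\|\bm v_k\|^2\le N\rho^2$, the mean word length of $\bm q_0,\dots,\bm q_{N-1}$ is at
most
\begin{equation}\label{eq:length}
  \Lambda\Bigl(\frac{\log_2\det Q}{2N}+\log_2(1+\rho)\Bigr).
\end{equation}
\end{lem}
\begin{proof}
The vector $\sqrt n\sum_{j\le k}g_{kj}\bm e_j$ is the difference between $\bm q_k$ and the argument
of $\round$. Hence $\|\sum_{j\le k}g_{kj}\bm e_j\|\le1/2$. Summing the squares gives
\eqref{eq:Qbound}.

Since $G^{-1}G^{-\top}=Q^{-1}\preceq I$, we have $g_{kk}\ge1$.
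By concavity, the mean of $\log_2(1+|q|)$ over the entries $q$ of $\bm q_k$ is at most
\[
  \log_2(1+\|\bm q_k\|/\sqrt n)\le\log_2g_{kk}+\log_2(1+\|\bm v_k\|).
\]
We average over $k$, use $\prod_kg_{kk}^2=\det Q$, and apply Jensen's inequality to the logarithm
and to the increasing concave function $\Lambda$.
\end{proof}

To estimate the determinant, we use the known decay of the singular values of moment matrices.

\begin{lem}\label{lem:hankel}
Let $\mu$ be a positive measure of mass at most $1$ on $[0,z_0]$, where $0<z_0<1$, and let
$\chi\ge(1+z_0)/(1-z_0)$. Then $\Gamma_\mu=(\int z^{i+j}\dd\mu)_{i,j\ge0}$ and its finite sections
satisfy
\[
  \sigma_{k+1}\le4\chi\exp\bigl(-\pi^2k/\log(4\chi)\bigr)\qquad(k\ge0).
\]
\end{lem}
\begin{proof}
By the bound on Zolotarev numbers in \cite[Sec.~3]{bt}, there are $x_1,\dots,x_k>0$ such that
\[
  \prod_{j=1}^k\Bigl|\frac{x-x_j}{x+x_j}\Bigr|^2\le4\exp\bigl(-\pi^2k/\log(4\chi)\bigr)
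  \qquad(1\le x\le\chi).
\]
With $x=(1+z)/(1-z)$, the left-hand side is $|\Phi(z)|^2$ for a Blaschke product $\Phi$ of degree
$k$.
The quadratic form of $\Gamma_\mu$ is $\int|h|^2\dd\mu$ on the Hardy space $H^2$.
A unit vector in the subspace $\Phi H^2$, which has codimension $k$, satisfies
$|h(z)|^2\le|\Phi(z)|^2/(1-z^2)\le\chi|\Phi(z)|^2$ on $[0,z_0]$.
The min--max principle completes the proof.
\end{proof}

\subsection{Setting the variable transformation}
The Chebyshev recurrence does not damp rounding errors, so it gives only $\rho=N^{\Oh(1)}$ in
Lemma~\ref{lem:round}. To make $\rho$ a constant, we add a damping term of the kind found in
Nesterov's accelerated gradient method. For $\eta\in(0,1]$, define
\begin{equation}\label{eq:psi}
  \alpha=\frac4{1+3\eta},\qquad M=\frac{\alpha(A-I)}{\kappa-1},\qquad
  \psi(z)=\frac{\alpha z(1+\eta-\eta z)}{(\kappa-1)(1-z)^2},
\end{equation}
and
\begin{equation}\label{eq:P}
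  P(z)=(1-z)^2[\psi(z)(A-I)+I]=(1-z)^2I+z(1+\eta-\eta z)M .
\end{equation}
The function $\psi$ increases from $0$ to $\infty$ on $[0,1)$.
Let $z_0=e^{-r}$ be the point of this interval at which $\psi(z_0)=1$.

\begin{lem}\label{lem:psi}
We have
\begin{equation}\label{eq:z0}
  \frac{1+z_0}{1-z_0}\le2\sqrt\kappa,\qquad \frac1r\le\frac{\sqrt{(1+3\eta)\kappa}}2 .
\end{equation}
Moreover, $(1-z)^3P(z)^{-1}$ is analytic in $|z|<1$, where its norm is at most $16\eta^{-3/2}$.
\end{lem}
\begin{proof}
From $\psi(z_0)=1$ we obtain $4\sinh^2(r/2)=(1-z_0)^2/z_0\ge\alpha/(\kappa-1)$.
Since $1\le\alpha\le4$, it follows that
$r/2\ge\tanh(r/2)=(1-z_0)/(1+z_0)\ge\sqrt{\alpha/(4\kappa)}$. This proves \eqref{eq:z0}.

For the second claim, we diagonalize $M$ and consider
$P_\lambda(z)=(1-z)^2+\lambda z(1+\eta-\eta z)$ with $0\le\lambda\le\alpha$.
The case $\lambda=0$ is immediate.
For $\lambda>0$, we have $P_\lambda(0)=1$, $P_\lambda(1)=\lambda>0$ and
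$P_\lambda(-1)=4-\lambda(1+2\eta)>0$, and the coefficient of $z^2$ is $1-\eta\lambda\in[0,1)$.
By the Schur--Cohn test, $P_\lambda$ has no zero in $|z|\le1$.
It therefore suffices to prove the bound on the unit circle.

Let $z=e^{i\vartheta}$ and $\omega=|1-z|^2\in[0,4]$. Then
\[
  P_\lambda(z)/z=-\omega+\lambda(1+\eta\omega/2)-i\lambda\eta\sin\vartheta,\qquad
  \sin^2\vartheta=\omega(1-\omega/4).
\]
If $\lambda(1+\eta\omega/2)\le(1-\eta/8)\omega$, the real part has modulus at least
$\eta\omega/8\ge(\eta\omega)^{3/2}/16$.
Otherwise $\lambda\ge7\omega/24$ and
\[
  \frac\omega4\le\frac{1+2\eta}{(1+3\eta)(1-\eta/8)}\le\frac{1-\eta/4}{1-\eta/8}\le1-\frac\eta8 .
\]
In this case the imaginary part has modulus at least
$(7/24)(\eta\omega)^{3/2}/\sqrt8\ge(\eta\omega)^{3/2}/16$.
\end{proof}

\subsection{Algorithms}
By \eqref{eq:P}, the Taylor coefficients of $[\psi(z)(A-I)+I]^{-1}\bm b$ obey a three-term
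recurrence. Algorithm~\ref{alg:1} runs this recurrence with the rule \eqref{eq:round} and
integrates the series term by term.

\begin{algorithm}[htbp]
\caption{Computation of $\log(A)\bm b$ from products with short integer vectors.}\label{alg:1}
\begin{algorithmic}[1]
\Statex \textbf{Input:} products with $A$, a unit vector $\bm b$, $\kappa\ge2$,
  $\epsilon\in(0,1)$, $\eta\in(0,1]$
\Statex \textbf{Output:} $\bm x\approx\log(A)\bm b$
\State Define $M$, $\psi$ and $z_0$ as in Subsection 2.2
\State $\ell=\log(1/\epsilon)+3\log(14\kappa/\eta)$, \
  $N=\lceil(\frac12+\eta)\sqrt\kappa\,\ell\rceil$, \ $\delta=\epsilon/(\kappa\sqrt N)$
\State $\gamma_k=\int_0^{z_0}z^k\psi'(z)\dd z$ for $0\le k\le2N-2$
\State Factorize $Q=I+\delta^{-2}(\gamma_{i+j})_{0\le i,j<N}$ as $G^\top G$
\For{$k=0,1,\dots,N-1$}
  \State $\bm s_k=2\bm v_{k-1}-\bm v_{k-2}-(1+\eta)M\bm v_{k-1}+\eta M\bm v_{k-2}
     +\bm b-3\bm f_{k-1}+3\bm f_{k-2}-\bm f_{k-3}$
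  \State Compute $\bm q_k,\bm v_k,\bm e_k$ by \eqref{eq:round}, and set $\bm f_k=\bm b+\bm e_k$
  \State Request $A\bm q_k$, which determines $A\bm v_k$ and $M\bm v_k$
\EndFor
\State $\bm x=\sum_{k<N}\gamma_k(A-I)\bm v_k$
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $A$ be symmetric with spectrum in $[1,\kappa]$.
The output of Algorithm~\ref{alg:1} satisfies $\|\bm x-\log(A)\bm b\|\le\epsilon$.
The algorithm requests $N=\lceil(\frac12+\eta)\sqrt\kappa\,\ell\rceil$ products, and their mean word
length is
\[
  \Oh\Bigl(\log\frac2\eta+\frac{\ell\log\kappa}{\sqrt\kappa}\Bigr).
\]
\end{thm}
\begin{proof}
For the analysis, define $\gamma_k$ for all $k$, and continue the recurrence with $\bm e_k=\bm0$ for
$k\ge N$.
Steps 6 and 7 state that $P(z)\bm v(z)=(1-z)^3\bm f(z)$, where $\bm f(z)=\bm b/(1-z)+\bm e(z)$.
Therefore
\begin{equation}\label{eq:v}
  \bm v(z)=[\psi(z)(A-I)+I]^{-1}\bigl(\bm b+(1-z)\bm e(z)\bigr).
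\end{equation}
Let $\dd\mu=\psi'(z)\dd z$, which is a probability measure on $[0,z_0]$. By \eqref{eq:Qbound},
\begin{equation}\label{eq:ebound}
  \sum_k\|\bm e_k\|^2\le\frac N4,\qquad \int\|\bm e(z)\|^2\dd\mu\le\frac{\delta^2N}4 .
\end{equation}
The first $m$ coefficients of $\bm v$ depend only on the first $m$ coefficients of $\bm f$.
Hence Lemma~\ref{lem:psi} and Parseval's identity give, for $m\ge N$,
\begin{equation}\label{eq:vbound}
  \Bigl(\sum_{k<m}\|\bm v_k\|^2\Bigr)^{1/2}
  \le16\eta^{-3/2}\Bigl(\sqrt m+\frac{\sqrt N}2\Bigr)\le24\eta^{-3/2}\sqrt m .
\end{equation}

We first estimate the error. Integrating \eqref{eq:v} and using \eqref{eq:int}, we find
\[
  \bm x-\log(A)\bm b=\int(A-I)[\psi(z)(A-I)+I]^{-1}(1-z)\bm e(z)\dd\mu
  -\sum_{k\ge N}\gamma_k(A-I)\bm v_k .
\]
By \eqref{eq:ebound}, the integral has norm at most $\kappa\delta\sqrt N/2=\epsilon/2$.
By $\gamma_k\le e^{-rk}$, \eqref{eq:vbound} and \eqref{eq:z0}, the sum has norm at most
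\[
  24\eta^{-3/2}\kappa\sum_{k\ge N}(k+1)e^{-rk}
  \le96\eta^{-3/2}\kappa^2(N+1)e^{-rN}
  \le1152(\kappa/\eta)^{5/2}e^{-(1-\eta/6)rN},
\]
where we used $N+1\le12(\eta r)^{-1}e^{\eta rN/6}$ and $1/r\le\sqrt\kappa$.
Since $\sqrt{1+3\eta}\le1+3\eta/2\le(1+2\eta)(1-\eta/6)$, \eqref{eq:z0} implies
$(1-\eta/6)rN\ge\ell$. As $14^3>2\cdot1152$, the sum also contributes at most $\epsilon/2$.

We next estimate the word length.
Lemma~\ref{lem:hankel} with $\chi=2\sqrt\kappa$ and $\log(1/\delta)=\Oh(\ell)$ gives
\[
  \log\det Q\le\sum_{k\ge0}\log\Bigl(1+8\sqrt\kappa\,\delta^{-2}
  e^{-\pi^2k/\log(8\sqrt\kappa)}\Bigr)=\Oh(\ell^2\log\kappa).
\]
By \eqref{eq:vbound}, we may take $\rho=24\eta^{-3/2}$ in \eqref{eq:length}.
\end{proof}

The proof uses only that $\mathrm dt$ in \eqref{eq:int} is a probability measure on $[0,1]$.
With other weights $\gamma_k$, it therefore also covers $(A^a-I)\bm b/a$ for $0<a<1$, which has a
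representation of the same form.

Without damping, the rounding rule applies to every polynomial. For $N\ge1$, let
\begin{equation}\label{eq:S}
  p=\sum_{k=0}^Nc_kU_k,\qquad \Gamma=(c_{i+j+1})_{0\le i,j<N},\qquad
  S=\sum_{k=1}^N\log_2^+\frac{\sigma_k(\Gamma)}\epsilon ,
\end{equation}
where the $c_k$ are real and $c_k=0$ for $k>N$.

\begin{prop}\label{prop:poly}
Let $B$ be symmetric with $\|B\|\le1$, and let $\|\bm b\|=1$.
Then $p(B)\bm b$ can be computed within $\epsilon/2$ from $N$ products with $B$ whose total word
length is at most $S+\Oh(N\log(2+N+S))$.
\end{prop}
\begin{proof}
Put $\delta=\epsilon/(2N^2)$ and $Q=I+\delta^{-2}\Gamma^2$.
Let $\bm s_0=\bm b$ and $\bm s_k=2B\bm v_{k-1}-\bm v_{k-2}$ for $1\le k\le N$, and apply
\eqref{eq:round} for $k<N$. By induction,
$\bm s_k=U_k(B)\bm b+\sum_{j<k}U_{k-j}(B)\bm e_j$.
Hence the output $\bm x=\sum_{k\le N}c_k\bm s_k$ satisfies
\[
  \bm x-p(B)\bm b=\sum_{i<N}U_{i+1}(B)\sum_{j<N}c_{i+j+1}\bm e_j .
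\]
By \eqref{eq:Qbound}, the squared norms of the inner sums add up to at most $\delta^2N/4$.
The error is thus at most $(N+1)N\delta/2\le\epsilon/2$.
Inequality \eqref{eq:Qbound} also gives $\sum_j\|\bm e_j\|\le N/2$, so $\|\bm v_k\|\le2N^2$ for
$k<N$.
Finally, $\frac12\log_2\det Q\le S+N\log_2(3N^2)$, and \eqref{eq:length} gives the claim.
\end{proof}

\section{Lower bounds on the total word length}
Let $f$ be a real continuous function on $[-1,1]$.
We define $\W(f,\epsilon)$ as the infimum of the numbers $W$ with the following property.
For every $n$, there is a measurable, possibly randomized algorithm that never exceeds total word
length $W$ and whose output satisfies
\[
  \mathbb E\|\bm x-f(B)\bm b\|^2\le\epsilon^2
\]
for all symmetric $B\in\mathbb R^{n\times n}$ with $\|B\|\le1$ and all unit vectors $\bm b$.
Subsection 3.1 bounds $\W(f,\epsilon)$ for general $f$, and Subsection 3.2 evaluates it for the
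logarithm.

\subsection{General functions}
The proof has two parts. An accurate algorithm must request vectors whose span nearly contains
certain random directions, and there are too few subspaces with short descriptions for this to be
likely. The use of a hidden Gaussian block follows \cite{simchowitz}, and the counting step is a
rate--distortion argument.

\begin{prop}\label{prop:lower}
For $p$ and $\Gamma$ as in \eqref{eq:S}, we have
\[
  \W(p,\epsilon)\ge\sum_{k=1}^N\log_2^+\frac{\sigma_k(\Gamma)}{\sqrt{5N}\,\epsilon}.
\]
\end{prop}
\begin{proof}
Fix $W>\W(p,\epsilon)$ and $\theta\in(0,1)$, and let $n\to\infty$.
Let $X$ be a symmetric matrix whose entries on and above the diagonal are independent centered
Gaussians, with variance $1/(2n)$ on the diagonal and $1/(4n)$ off it.
Let $\bm b$ be uniform on the unit sphere and independent of $X$.
We use the following standard facts \cite{agz}.
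The law of $X$ is orthogonally invariant.
Its empirical spectral moments converge in probability to those of the semicircle law on $[-1,1]$,
for which the $U_k$ are orthonormal.
Also, $\|X\|\to1$ in probability, and each moment of $\|X\|$ is bounded in $n$.

Run the algorithm on $B=\theta X$. Stop it if it is about to exceed $W$, and project its output onto
the ball of radius $\max_{[-1,1]}|p|$.
These changes do not increase the error when $\|B\|\le1$, and the event $\|B\|>1$ contributes $o(1)$
to the mean square error.
For large $n$, we can therefore fix the random seed so that
$\mathbb E\|\bm x-p(\theta X)\bm b\|^2\le2\epsilon^2$.
The Hankel matrix of $p(\theta\,\cdot)$ tends to $\Gamma$ as $\theta\to1$, so it suffices to prove
the bound for that matrix. From now on we write $p$ for $p(\theta\,\cdot)$.

\emph{The span of the requests.}
Let $\V$ be the span of the requested vectors, and let $\Pi$ be the orthogonal projector onto
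$\V^\perp$. Each request costs at least $1$, so $\dim\V\le W$.
For a fixed list of requests, the event that the algorithm makes exactly these requests is
determined by $\bm b$ and $X-\Pi X\Pi$, and so is the output. Both are independent of $\Pi X\Pi$.
Thus, given everything the algorithm has seen, $\Pi X\Pi$ keeps its Gaussian law, and
$p(X)\bm b$ is a polynomial of degree at most $N$ in independent standard Gaussians.

For such a polynomial, the Hermite expansion shows that the mean square of the gradient is at most
$N$ times the variance. The conditional variance is at most the conditional mean square error of the
output. Let $X'$ be an independent copy of $X$, and let $L_p(X,\cdot)$ be the Fr\'echet derivative
of $p$. We obtain
\begin{equation}\label{eq:poincare}
  \mathbb E\|L_p(X,\Pi X'\Pi)\bm b\|^2\le2N\epsilon^2 .
\end{equation}
Let $(\lambda_i,\bm u_i)$ be orthonormal eigenpairs of $X$, and put
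$\bm y_i=p[\lambda_i,X]\bm b$, where $p[\cdot,\cdot]$ is the divided difference.
Then $\bm u_i^\top L_p(X,E)\bm b=\bm u_i^\top E\bm y_i$.
Since $\mathbb E(\bm u^\top X'\bm y)^2\ge\|\bm u\|^2\|\bm y\|^2/(4n)$ for fixed $\bm u$ and $\bm y$,
\eqref{eq:poincare} implies
\begin{equation}\label{eq:T}
  \mathbb E\,T\le2N\epsilon^2,\qquad
  T:=\frac1{4n}\sum_{i=1}^n\|\Pi\bm u_i\|^2\|\Pi\bm y_i\|^2 .
\end{equation}

The generating function of the $U_k$ gives $p[x,y]=2\sum_{i,j}c_{i+j+1}U_i(x)U_j(y)$. Hence
\[
  \bm y_i=2Y\Gamma\,(U_j(\lambda_i))_{j<N},\qquad Y:=[U_0(X)\bm b,\dots,U_{N-1}(X)\bm b].
\]
We have $\sum_i(1-\|\Pi\bm u_i\|^2)\le W$, and $\max_i\|\bm y_i\|$ is bounded in probability.
Moreover, $n^{-1}\sum_iU_j(\lambda_i)U_k(\lambda_i)\to\delta_{jk}$ in probability, and therefore
$Y^\top Y\to I$ in probability because $\bm b$ is uniform.
It follows that $T-\|\Pi Z\Gamma\|_F^2\to0$ in probability, where $Z=Y(Y^\top Y)^{-1/2}$.
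By orthogonal invariance, the columns of $Z$ form a uniformly distributed orthonormal frame.
The same holds for the images $\bm z_1,\dots,\bm z_N$ under $Z$ of orthonormal eigenvectors of
$\Gamma$, and $\|\Pi Z\Gamma\|_F^2=\sum_k\sigma_k(\Gamma)^2\dist(\bm z_k,\V)^2$.
By \eqref{eq:T} and Markov's inequality, for large $n$ the event
\begin{equation}\label{eq:event}
  \dist(\bm z_k,\V)\le\xi_k:=\min\{1,\sqrt{5N}\,\epsilon/\sigma_k(\Gamma)\}\qquad(1\le k\le N)
\end{equation}
has probability at least $1/3$.

\emph{Counting the subspaces.}
The code words of all requests form one binary string of length at most $nW$, and this string
determines $\V$. Thus $\V$ belongs to a fixed list of at most $2^{nW+1}$ subspaces.
Consider one subspace in the list.
Given $\bm z_1,\dots,\bm z_{k-1}$, the vector $\bm z_k$ is uniform on the unit sphere of their
orthogonal complement. Its distance from $\V$ is at least its distance from the projection of $\V$
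onto this complement. Enlarge that projection to dimension $w=\lceil W\rceil+2$.
The squared distance from it has the beta distribution with parameters $(n-k+1-w)/2$ and $w/2$.
Hence the conditional probability of the $k$th inequality in \eqref{eq:event} is at most
$\xi_k^{\,n}e^{o(n)}$. The union bound gives
\[
  1/3\le2^{nW+1}e^{o(n)}\prod_k\xi_k^{\,n}.
\]
Taking $n$th roots, we conclude that $W\ge\sum_k\log_2(1/\xi_k)$.
\end{proof}

The proof does not depend on the number format. It remains valid for any fixed prefix-free encoding
of real numbers, including floating-point formats.

\begin{thm}\label{thm:general}
Let $f$ be continuous on $[-1,1]$, let $p$ be any polynomial of degree at most $N$ with
$\max_{[-1,1]}|f-p|\le\epsilon/2$, and define $\Gamma$ and $S$ by \eqref{eq:S}. Then
\[
  S-N\log_2(4\sqrt N)\le\sum_{k=1}^N\log_2^+\frac{\sigma_k(\Gamma)}{4\sqrt N\epsilon}
  \le\W(f,\epsilon)\le S+\Oh(N\log(2+N+S)).
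\]
\end{thm}
\begin{proof}
The upper bound follows from Proposition~\ref{prop:poly}.
For the lower bound, combine $\W(f,\epsilon)\ge\W(p,3\epsilon/2)$ with
Proposition~\ref{prop:lower}.
\end{proof}

Singular values of Hankel matrices of Chebyshev coefficients are the quantities used in the
Carath\'eodory--Fej\'er method to estimate errors of best \emph{rational} approximation \cite{cf}.
In this sense, rational approximation governs the total precision even though only products with
the matrix are available.

\subsection{The logarithm}
Write $A=[(\kappa+1)I-(\kappa-1)B]/2$, so that products with $A$ and with $B$ are equivalent.
Then $\log(A)=f_\kappa(B)$, where
\begin{equation}\label{eq:cheb}
  f_\kappa(x)=\log\frac{1-2\varphi x+\varphi^2}{(1-\varphi)^2}
  =\mathrm{const}-2\sum_{k\ge1}\frac{\varphi^k}kT_k(x),\qquad
  \varphi=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{equation}
Here $T_k=(U_k-U_{k-2})/2$ is the Chebyshev polynomial of the first kind.
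For $k\ge1$, the coefficient of $U_k$ in $f_\kappa$ is therefore
$c_k=-\int_0^\varphi z^{k-1}(1-z^2)\dd z$. Let $\Gamma_\infty=(c_{i+j+1})_{i,j\ge0}$.

\begin{lem}\label{lem:sv}
For $k\ge1$, we have
\[
  \frac1{\sqrt\kappa}\exp\Bigl(-\frac{2\pi^2k}{\log\kappa}\Bigr)\le\sigma_k(\Gamma_\infty)
  \le4\sqrt\kappa\exp\Bigl(-\frac{2\pi^2(k-1)}{\log(16\kappa)}\Bigr).
\]
\end{lem}
\begin{proof}
The upper bound is Lemma~\ref{lem:hankel} with $\chi=\sqrt\kappa$.
The nonzero eigenvalues of $-\Gamma_\infty$ are those of the kernel $1/(1-zz')$ on
$L^2([0,\varphi],(1-z^2)\dd z)$.
With $z=\tanh s$, this operator is unitarily equivalent to the kernel
$\sqrt{1-z^2}\,\sech(s-s')\sqrt{1-z'^2}$ on $L^2(0,s_0)$, where $s_0=\frac14\log\kappa$.
Since $1-z^2\ge1-\varphi^2\ge\kappa^{-1/2}$, it suffices to bound the $k$th eigenvalue of the
positive operator $K$ with kernel $\sech(s-s')$.

Let $h$ be a unit vector in the span of $\sin(j\pi s/s_0)$, $1\le j\le k$, extended by zero.
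Then $|\hat h(\xi)|^2\dd\xi/(2\pi)$ is a probability measure under which the mean of $|\xi|$ is at
most $\|h'\|\le\pi k/s_0$.
The Fourier transform of $\sech$ is $\pi\sech(\pi\xi/2)\ge e^{-\pi|\xi|/2}$.
Jensen's inequality gives $\langle Kh,h\rangle\ge\exp(-\pi^2k/(2s_0))$, and the min--max principle
gives the lower bound.
\end{proof}

To bound the number of products, we use \cite[Prop.~2.2 and Thm.~2.4]{dem}, which together state the
following. Let $g$ be a function on a bounded set $\Sigma\subset\mathbb R$. Suppose that every
polynomial of degree at most $t$ has uniform error at least $\zeta\max_\Sigma|g|$ on $\Sigma$, and
that $n\ge C_1t^6/\zeta^2$, where $C_1$ is absolute. Consider a randomized algorithm that computes
$g(A)\bm b$ within $n^{-1}\|g(A)\|_F\|\bm b\|$ with probability at least $5/6$, for all $\bm b$ and
all symmetric $n\times n$ matrices $A$ with spectrum in $\Sigma$. Then it needs at least
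$\lfloor t/2\rfloor$ products.

\begin{thm}\label{thm:log}
There is an absolute constant $C_0$ such that, for $\kappa\ge2$ and $0<\epsilon\le\kappa^{-C_0}$,
\begin{equation}\label{eq:main}
  \W(f_\kappa,\epsilon)=\Theta\bigl(\sqrt\kappa\log(1/\epsilon)+\log\kappa\,\log^2(1/\epsilon)\bigr).
\end{equation}
Furthermore, for each fixed $\kappa\ge2$,
\begin{equation}\label{eq:const}
  \frac{\log\kappa}{4\pi^2\log2}
  \le\liminf_{\epsilon\to0}\frac{\W(f_\kappa,\epsilon)}{\log^2(1/\epsilon)}
  \le\limsup_{\epsilon\to0}\frac{\W(f_\kappa,\epsilon)}{\log^2(1/\epsilon)}
  \le\frac{\log(16\kappa)}{4\pi^2\log2}.
\end{equation}
\end{thm}
\begin{proof}
Put $L=\log(1/\epsilon)$, and note that $\log(1/\varphi)=\Theta(\kappa^{-1/2})$.
The upper bound in \eqref{eq:main} is Theorem~\ref{thm:upper} with $\eta=1$.

Since $|c_k|\le\varphi^k/k$, there is $N=\Oh(\sqrt\kappa L)$ with
$\sum_{k>N}(k+1)|c_k|\le\epsilon/2$.
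The partial sum $p=\sum_{k\le N}c_kU_k$ is then admissible in Theorem~\ref{thm:general}.
Its Hankel matrix, padded with zeros, satisfies
$\|\Gamma-\Gamma_\infty\|\le\sum_{k>N}|c_k|\le\epsilon/2$.
If $C_0$ is large enough, Lemma~\ref{lem:sv} gives
\[
  \sigma_k(\Gamma)\ge\kappa^{-1/2}\epsilon^{1/4}-\epsilon/2\ge4\sqrt{N\epsilon}
  \qquad\text{for }1\le k\le L\log\kappa/(8\pi^2),
\]
and this range of $k$ is not empty.
By Theorem~\ref{thm:general}, $\W(f_\kappa,\epsilon)$ is at least a constant times $L^2\log\kappa$.

For the other term, apply the quoted result to $g=1+\log$ on $[1,\kappa]$, with
$n=\lfloor1/(6\epsilon^2)\rfloor$ and $t+1=\lfloor L/(2\log(1/\varphi))\rfloor$.
Since $\|g(A)\|_F\ge\sqrt n$, Markov's inequality shows that mean square error $\epsilon^2$ meets its
accuracy requirement.
A Chebyshev coefficient of a function is at most twice its maximum modulus.
By \eqref{eq:cheb}, we may therefore take $\zeta=\sqrt\epsilon/[(t+1)(1+\log\kappa)]$.
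The condition $n\ge C_1t^6/\zeta^2$ holds if $C_0$ is large enough.
Thus at least a constant times $\sqrt\kappa L$ products are needed, and each has word length at least
$1$. This proves \eqref{eq:main}.

Finally, let $\kappa$ be fixed, and allow the implied constants to depend on it.
Then $N=\Oh(L)$ and $S=\Oh(L^2)$, so Theorem~\ref{thm:general} gives
$\W(f_\kappa,\epsilon)=S+\Oh(L\log L)$.
Replacing $\Gamma$ by $\Gamma_\infty$ changes $S$ by $\Oh(N)$.
Now \eqref{eq:const} follows from Lemma~\ref{lem:sv} and
$\sum_{k\ge1}\max\{0,L-ak\}=L^2/(2a)+\Oh(L)$ for fixed $a>0$.
\end{proof}

\section{Computation in integer arithmetic}
Algorithm~\ref{alg:1} shortens the vectors that are multiplied by $A$, but it evaluates the feedback
sums in \eqref{eq:round} at full precision. In this section we remove that expense.

\begin{thm}\label{thm:bit}
Let $A$ be symmetric with spectrum in $[1,\kappa]$ and $\nu$ nonzero entries, and let
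$\|\bm b\|\le1$. Suppose that all entries of $A$ and $\bm b$ are integer multiples of $2^{-\tau}$,
where $\tau\ge1$ is an integer.
For $d\ge1$, a deterministic algorithm computes $\log(A)\bm b$ within $2^{-d}$ in
\[
  \Ot\bigl(\nu d(\tau\sqrt\kappa+d)+d^2\sqrt\kappa\bigr)
\]
bit operations. The last term is a precomputation that does not use the entries of $A$ or $\bm b$.
\end{thm}

We split the integral into pieces, on each of which the feedback can be a convolution.
The coefficients of this convolution are huge, but its inputs are integers and its outputs are known
to be small. It can therefore be evaluated modulo a short integer, much as overflow is tolerated in
the digital filters of \cite{hogenauer}.

\subsection{Setting the feedback filters}
Let $J$ be the least positive integer with $\kappa':=2^J(2^J-1)\ge\kappa$. In this section, put
\[
  M=(A-I)/\kappa',\qquad D=2^\tau\kappa',\qquad P(z)=(1-z)^2I+zM .
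\]
Then $0\preceq M\preceq I$, the matrix $DM$ has integer entries, and
$P(z)^{-1}=\sum_kU_k(I-M/2)z^k$.
The substitution $t=z/(\kappa'(1-z)^2)$ turns \eqref{eq:int} into
\begin{equation}\label{eq:pieces}
  \log(A)\bm b=\sum_{j=1}^J\int_{I_j}\frac{1+z}{1-z}MP(z)^{-1}\bm b\dd z,\qquad
  I_j=[1-2^{1-j},1-2^{-j}].
\end{equation}
Let $m$ be a positive integer, to be chosen below. For the $j$th piece, define
\begin{equation}\label{eq:param}
  a=1-2^{-j},\quad N=2^jm,\quad \beta=\tau+\lceil2^{1-j}m\rceil,\quad R=2^\beta ND,\quad
  H(z)=\Bigl(\frac{1-z/a}{1-az}\Bigr)^m .
\end{equation}
Write $H=\sum_ih_iz^i$ and $1/H=\sum_ig_iz^i$, so that $h_0=g_0=1$.
The inequality $1-y\ge4^{-y}$ on $[0,1/2]$ gives $a^{-m}\le2^\beta$.
The factor $(a-z)/(1-az)$ has modulus $1$ on the unit circle, and modulus at most
$1/(3-2^{1-j})\le1/2$ on $I_j$. Hence
\begin{equation}\label{eq:H}
  |h_i|\le2^\beta\quad(i\ge0),\qquad |H(z)|\le2^{\beta-m}\quad(z\in I_j).
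\end{equation}

For integer vectors $\bm q_k$, define the integer residuals and the filtered residuals by
\begin{equation}\label{eq:res}
\begin{gathered}
  \bm e_k=D(\bm q_k-2\bm q_{k-1}+\bm q_{k-2})+DM\bm q_{k-1}-2^\beta D\,\delta_{k0}\bm b,\\
  \bm w_k=\bm e_k+\bm s_k,\qquad \bm s_k=\sum_{i\ge1}g_i\bm e_{k-i}.
\end{gathered}
\end{equation}
Thus $\bm e(z)=H(z)\bm w(z)$.
Let $K$ be the least power of two with $K\ge4NR$.
Choose integers within $1$ of the numbers $Kg_i$, and let $\hat g_i$ be their residues modulo $K^2$.
Let $K\tilde{\bm s}_k$ be the entrywise residue of $\sum_{i\ge1}\hat g_i\bm e_{k-i}$ modulo $K^2$
that lies in $[-K^2/2,K^2/2)$.
Changing an entry of $\bm q_k$ by $1$ changes that entry of $\bm e_k$ by $D$.
We can therefore choose $\bm q_k$ so that
\begin{equation}\label{eq:choice}
  \|\bm e_k+\tilde{\bm s}_k\|_\infty\le D/2 .
\end{equation}

\begin{lem}\label{lem:mod}
If \eqref{eq:choice} holds for all $k<N$, then $\|\bm w_k\|_\infty\le D$ and
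$\|\bm e_k\|_\infty\le R$ for all $k<N$.
\end{lem}
\begin{proof}
Suppose that the claim holds before step $k$.
From $\bm e=H\bm w$ we obtain $\bm s_k=-\sum_{i\ge1}h_i\bm w_{k-i}$, so
$\|\bm s_k\|_\infty\le R\le K/4$ by \eqref{eq:H}.
Because the $\bm e_i$ are integer vectors, $\tilde{\bm s}_k$ is congruent modulo $K$ to a vector
within $NR/K\le1/4$ of $\bm s_k$ in each entry.
The entries of that vector lie in $(-K/2,K/2)$, so it equals $\tilde{\bm s}_k$.
Therefore $\|\bm w_k\|_\infty\le D/2+1/4\le D$, and $\bm e=H\bm w$ gives
$\|\bm e_k\|_\infty\le R$.
\end{proof}

\subsection{Algorithm and computational cost}
Algorithm~\ref{alg:2} applies this rule to each piece of \eqref{eq:pieces}.

\begin{algorithm}[htbp]
\caption{Computation of $\log(A)\bm b$ in integer arithmetic.}\label{alg:2}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $A$, $\bm b$, $\kappa$, $\tau$, $d$ as in Theorem~\ref{thm:bit}
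\Statex \textbf{Output:} $\bm x\approx\log(A)\bm b$
\State $m=\lceil C_2(d+\log(n\kappa))\rceil$, with a sufficiently large absolute constant $C_2$
\For{$j=1,\dots,J$}
  \State Set the parameters \eqref{eq:param} and compute $\hat g_1,\dots,\hat g_{N-1}$
  \State For $k=0,\dots,N-1$, choose $\bm q_k$ by \eqref{eq:res} and \eqref{eq:choice}
  \State $\bm y_k=2^{-\beta}M(\bm q_k+2\sum_{i<k}\bm q_i)$ for $k<N$
  \State Evaluate $\bm x_j=\int_{I_j}\sum_{k<N}\bm y_kz^k\dd z$ to $m$ fractional bits
\EndFor
\State $\bm x=\sum_j\bm x_j$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:bit}]
We first estimate the error of the $j$th piece. Put $\bm w_k=\bm0$ for $k\ge N$ and define
\[
  \bm v(z)=P(z)^{-1}\bigl(\bm b+\bm r(z)\bigr),\qquad \bm r(z)=2^{-\beta}D^{-1}H(z)\bm w(z).
\]
By \eqref{eq:res}, $\bm v_k=2^{-\beta}\bm q_k$ for $k<N$.
Hence $\bm y_0,\dots,\bm y_{N-1}$ are the first coefficients of
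$\bm y(z):=\frac{1+z}{1-z}M\bm v(z)$.
Lemma~\ref{lem:mod} and \eqref{eq:H} give $\|\bm r_k\|\le N\sqrt n$ for all $k$, and
$\|\bm r(z)\|\le2^{-m}N\sqrt n$ on $I_j$. Consequently,
\begin{equation}\label{eq:growth}
  \|\bm v_k\|\le2(k+1)^2N\sqrt n,\qquad \|\bm y_k\|\le4(k+1)^3N\sqrt n .
\end{equation}
On $I_j$ we have $1/(1-z)\le N$ and $\|P(z)^{-1}\|\le N^2$.
Thus $\bm y(z)$ differs from the integrand in \eqref{eq:pieces} by at most $2^{1-m}N^4\sqrt n$.
Since $a^N\le e^{-m}$, the terms of $\bm y(z)$ with $k\ge N$ contribute at most
$(2nN)^{\Oh(1)}e^{-m}$.
As $N=\Oh(m\sqrt\kappa)$, the total error, including the rounding in Step 6, is at most
$(nm\kappa)^{\Oh(1)}2^{-m}$. This is at most $2^{-d}$ if $C_2$ is large enough.

We next count the operations for the $j$th piece. Note that $\nu\ge n$.
By Lemma~\ref{lem:mod} and \eqref{eq:growth}, the integers in Step 4 and the entries of the integer
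vectors $2^\beta D\bm y_k$ have $\Ot(\beta)$ bits.
The products with $DM$ thus cost $\Ot(\nu N\beta)$.

For each coordinate, the numbers $\tilde s_k$ form a convolution modulo $K^2$ in which the $k$th
output is needed before the $k$th input is known.
We treat the first half of the indices recursively, add its effect on the second half by one fast
polynomial multiplication, and then treat the second half recursively \cite{hoeven}.
This costs $\Ot(N\beta)$ per coordinate.

Step 6 consists of sums $\sum_{k<N}u_kz^{k+1}/(k+1)$, where the $u_k$ are integers of $\Ot(\beta)$
bits and $z$ is an endpoint of $I_j$, a dyadic number with at most $j$ bits.
For $l$ consecutive indices starting at $k_0$, the sum $\sum_ku_kz^{k-k_0}/(k+1)$ is a fraction with
$\Ot(l+\beta)$ bits.
Merging such fractions along a binary tree (binary splitting \cite{bz}) and dividing once at the end
costs $\Ot(N\beta)$ per coordinate.

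It remains to compute the $\hat g_i$.
On $|z|=a^2$ we have $|(1-az)/(1-z/a)|\le3$, and $a^{-2N}\le16^m$.
By Cauchy's estimate, the first $N$ coefficients of each power of this function, up to the $m$th,
have modulus at most $48^m$.
Binary powering modulo $z^N$ takes $\Oh(\log m)$ polynomial multiplications, each of which magnifies
absolute errors by $\Oh(48^mN)$.
Fixed-point numbers with $\Ot(m+\tau)$ bits therefore suffice, and the cost is $\Ot(N(m+\tau))$.

Finally, $N\beta=\Oh(2^jm\tau+m^2)$, $2^J=\Oh(\sqrt\kappa)$ and $m=\Ot(d)$.
Summing over $j$ gives the stated bound.
\end{proof}

\section{Conclusion}
For symmetric positive definite $A$, the accuracy of $\log(A)\bm b$ is not limited by the precision
of the vectors that are multiplied by $A$, provided that the products are exact and the rounding
errors are fed back.
At high accuracy, the optimal total word length has the order of the number of iterations plus the
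number of abscissas times the number of digits.
For sparse matrices and vectors with short entries, the gain persists when all bit operations are
counted.

The results are theoretical, and no numerical experiments are reported.
Three questions remain: whether the feedback can be implemented efficiently and with little memory on
low-precision hardware, what the optimal total word length is for the nonsymmetric matrices admitted
in \cite{tatsuoka}, and whether access to the entries of $A$ can remove the term $\nu d^2$ from
Theorem~\ref{thm:bit}.

\end{document}
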